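# A Length–Distance Theorem for Inexact Proximal Alternating Methods in Nonconvex and Nonsmooth Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact proximal alternating direction method (IPAD) of Wang, Liu, Song and Su solves each block subproblem up to a relative error. Its convergence theorem states that bounded iterates form a Cauchy sequence. We prove a quantitative form of this conclusion for semialgebraic objectives, and more generally for objectives definable in an o-minimal structure: *the remaining length of the sequence is eventually at most a constant times the current distance to its limit.* The same estimate holds from the first iteration for runs started near a minimizer, however degenerate. The constant does not involve the desingularizing function. It is uniform over a definable family of problems, given one ratio of algorithmic parameters, and for semialgebraic families it is polynomial in that ratio. We also bound the number of scales at which a linear estimate can fail during a whole run. Examples show that the Kurdyka–Łojasiewicz property alone implies no linear estimate.

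## 1. Introduction

Dictionary learning, matrix factorization and many image restoration models lead to a nonconvex and nonsmooth program (NNP) of the form

$$\min_{z=(x_1,\dots,x_m)\in\mathbb R^n}\ \Psi(z):=\sum_{i=1}^m f_i(x_i)+H(z).\tag{1}$$

IPAD [1] updates the blocks in turn and lets any inner solver treat the proximal subproblems approximately. Theorem 1 of [1] concludes that a bounded run $(z^t)$ converges to a critical point $z^*$ when $\Psi$ is a Kurdyka–Łojasiewicz (KŁ) function.

This leaves open how far the method still travels once it is close to $z^*$. Put

$$d_t=\|z^{t+1}-z^t\|,\qquad \ell_t=\sum_{s\ge t}d_s .$$

The KŁ argument bounds $\ell_t$ by a multiple of $d_{t-1}+\varphi(\Psi(z^t)-\Psi(z^*))$, where $\varphi$ is a desingularizing function. This can be much larger than the distance to $z^*$. For $\Psi=x^4+y^{2j}$ with $j>2$, the best $\varphi$ gives a term of order $|x|^{2/j}$ at $(x,0)$.

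For definable objectives we prove that, for all large $t$,

$$\|z^t-z^*\|\ \le\ \ell_t\ \le\ K\|z^t-z^*\|.\tag{2}$$

The left inequality always holds, so the order of the right one is optimal.

### 1.1 Contributions

1. We prove (2) for IPAD with any number of blocks, discontinuous penalties, and relative errors that need not vanish. We also prove that minimizers are stable with a linear modulus. No convexity, growth condition or isolation of critical points is assumed.
2. The constant $K$ is uniform over a definable family. Its dependence on the algorithmic parameters is polynomial in polynomially bounded structures, and this fails in every other o-minimal structure. With an exponential constant, (2) holds throughout the run, apart from a uniformly bounded number of dyadic scales.
3. We derive these results from a theorem on arbitrary sequences satisfying the usual sufficient decrease and relative error conditions.

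## 2. Related Work

### 2.1 Convergence of Inexact Methods for NNPs

The KŁ analysis of alternating methods is due to Attouch, Bolte, Redont and Soubeyran [2], Attouch, Bolte and Svaiter [3], and Bolte, Sabach and Teboulle [4]. Paper [3] already treats inexact Gauss–Seidel steps and capture near global minimizers. Later frameworks admit additional errors or nonmonotone values [5, 6]. These works bound length through a desingularizing function of the objective gap.

### 2.2 Lengths of Descent Trajectories

D'Acunto and Kurdyka [7] bound the length of gradient curves in a bounded set, uniformly over definable families. They compare each curve with a *talweg*, a curve of points where the gradient is smallest on each level set. Related bounds are known for nonsmooth descent curves [8] and for the gradient method [9]. We use the talweg idea, and Theorem 2(i) below is a discrete version of these results. Such bounds do not give (2): a sequence might pass very close to its limit, move much farther away, and return.

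Bounds in terms of the distance to a solution are known under convexity, linear convergence or the Polyak–Łojasiewicz inequality; see [10]. Without these assumptions, the closest result comes from the proof of Thom's gradient conjecture by Kurdyka, Mostowski and Parusiński [11]. Along an exact analytic gradient curve, the secants at the limit converge and the ratio of remaining length to distance tends to one. The secant theorem has been extended to $C^1$ definable potentials [12, 13]. These results concern exact continuous trajectories, and both conclusions fail for IPAD (Example 2). To our knowledge, (2) has not been established for inexact descent on general definable functions.

## 3. The Optimization Framework

Each $f_i$ is proper and lower semicontinuous (lsc), and $H$ is $C^1$ with gradient Lipschitz on bounded sets. We write $\partial$ for the limiting subdifferential, $|\partial F|(z)=\operatorname{dist}(0,\partial F(z))$, and $B(p,r)$ for a closed ball.

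"Definable" refers to a fixed o-minimal structure on the real field [14]. A *definable family* $\mathcal F=\{F_\xi\}$ consists of proper lsc functions on $\mathbb R^n$ such that $(\xi,z)\mapsto F_\xi(z)$ is definable. A single definable function is allowed. Every member is a KŁ function [15]. The structure is *polynomially bounded* if each definable function of one variable grows at most polynomially at infinity. The semialgebraic and globally subanalytic structures have this property.

### 3.1 Inexact Proximal Steps

Let

$$z^{t,i}=(x_1^{t+1},\dots,x_i^{t+1},x_{i+1}^t,\dots,x_m^t),\qquad \Delta_i^t=x_i^{t+1}-x_i^t,$$

and define

$$\psi_i^t(y)=f_i(y)+H(x_1^{t+1},\dots,x_{i-1}^{t+1},y,x_{i+1}^t,\dots,x_m^t).$$

IPAD obtains $x_i^{t+1}$ by approximately minimizing $\psi_i^t(y)+\frac{\eta_i^t}{2}\|y-x_i^t\|^2$.

As in [1], we consider bounded runs. We assume $z^0\in\operatorname{dom}\Psi$ and fix a product $U=\prod_iU_i$ of bounded open convex sets containing the closure of the run. Let $M$ be a Lipschitz constant of $\nabla H$ on $U$.

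### 3.2 Inner Iteration Criterion

**Criterion 1.** For each $i,t$ there are $e_i^t$ and $\rho_i^t\ge0$ such that $\|e_i^t\|\le C_i\|\Delta_i^t\|$ and the vector $w_i^t=e_i^t-\eta_i^t\Delta_i^t$ satisfies

$$\psi_i^t(y)\ge\psi_i^t(x_i^{t+1})+\langle w_i^t,y-x_i^{t+1}\rangle-\frac{\rho_i^t}{2}\|y-x_i^{t+1}\|^2\qquad(y\in U_i).\tag{3}$$

Here $C_i\ge0$ is fixed, and $e_i^t$ is the first-order residual of [1].

**Remark 1.** The analysis in [1] treats $x_i^{t+1}$ as a global minimizer of the subproblem tilted by $-\langle e_i^t,y\rangle$. This implies (3) with $\rho_i^t=\eta_i^t$ (Proposition 1). Some condition of this kind is necessary. Take $m=1$, $H=0$, and let $f_1$ be the indicator of $\{-1,1\}$. The divergent sequence $(-1)^t$ has zero first-order residual for every $\eta$, because $\partial f_1(\pm1)=\mathbb R$.

### 3.3 Convergence Analyses

**Assumption 1.** There are $a,\bar\eta>0$ such that $C_i+\rho_i^t/2+a\le\eta_i^t\le\bar\eta$ for all $i,t$.

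For $\rho_i^t=\eta_i^t$ this is the condition $\eta_i^t>2C_i$ of [1], with the uniform margin and upper bound implicit in its Lemma 1. The margin cannot be zero: if $\eta=C+\rho/2$, the sequence of Remark 1 satisfies Criterion 1 with $e=C\Delta$.

We call a run *admissible* if it satisfies Criterion 1 and Assumption 1. Set

$$b=2\bar\eta+\sqrt m\,M,\qquad \kappa=b/a\ge2 .$$

**Theorem 1.**

**(a)** *If $\Psi$ is a KŁ function, every admissible run has finite length and converges to a critical point $z^*$.*

*For each definable family $\mathcal F$ there is a constant $c$, depending only on $\mathcal F$, such that the following hold for all $\Psi\in\mathcal F$, with $K=e^{c\kappa}$.*

**(b)** *For each $p\in U\cap\operatorname{dom}\Psi$ there is $\delta=\delta(\Psi,p,a,b)>0$ such that, for every admissible run and all $t<u$,*

$$\|z^t-p\|\le\delta,\quad \Psi(z^u)\ge\Psi(p)\quad\Longrightarrow\quad\sum_{s=t}^{u-1}d_s\le K\|z^t-p\|.\tag{4}$$

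*In particular, (2) holds for all large $t$.*

**(c)** *For every admissible run, the numbers $\ell_t$ at which (2) fails lie in at most $c\kappa^2$ intervals of the form $[2^j,2^{j+1})$, $j\in\mathbb Z$.*

**(d)** *If the structure is polynomially bounded, (b) holds with $K=\kappa^c$.*

Part (a) recovers the conclusion of [1] by the standard argument of [3]. The new assertions are (b)–(d). They rest on a lemma about IPAD and a theorem about general descent sequences.

**Lemma 1.** *Every admissible run satisfies*

$$\Psi(z^{t+1})+ad_t^2\le\Psi(z^t),\qquad |\partial\Psi|(z^{t+1})\le bd_t,\tag{5}$$

*and, for each $p\in U\cap\operatorname{dom}\Psi$,*

$$\Psi(z^{t+1})+\frac a2d_t^2\le\Psi(p)+3a\kappa^2\|z^t-p\|^2.\tag{6}$$

A *descent sequence* for $F$ is any sequence in $\operatorname{dom}F$ satisfying (5) with $F$ in place of $\Psi$. After increasing $b$, we may assume $\kappa=b/a\ge2$.

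**Theorem 2.** *For each definable family $\mathcal F$ there is $c_0$ such that the following hold for all $F\in\mathcal F$ and all descent sequences for $F$.*

**(i)** *A sequence contained in a ball of radius $r$ has length at most $c_0\kappa r$.*

**(ii)** *For each $p\in\operatorname{dom}F$ there are $\delta_0,h>0$, depending only on $F,p,\kappa$, with the following property. If $t<u$,*

$$F(p)\le F(z^u)\le F(z^t)\le F(p)+h,\qquad R:=\max\{\|z^t-p\|,d_t,\dots,d_{u-1}\}\le\delta_0,$$

*then $\sum_{s=t}^{u-1}d_s\le K_0R$ with $K_0=e^{c_0\kappa}$. In a polynomially bounded structure one can take $K_0=\kappa^{c_0}$.*

**(iii)** *If the sequence converges to $p$, the numbers $\ell_t$ satisfying*

$$\ell_t>e^{c_0\kappa}\max\Big\{\|z^t-p\|,\ \sup_{s\ge t}d_s\Big\}$$

*lie in at most $c_0\kappa^2$ dyadic intervals.*

Lemma 1 and Theorem 2 are proved in Appendices A and B. The idea of Theorem 2 is as follows. To each ball around $p$ we attach finitely many objective values, and a sequence must pass one of them to cross the outer half of the ball. These values depend definably on the radius. For small radii, those just above $F(p)$ are nondecreasing in the radius. A sequence moving outward while its objective decreases can therefore use each of them only once.

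**Proof of Theorem 1.** Let $p$ be a cluster point. The values $\Psi(z^t)$ are nonincreasing, and lower semicontinuity gives $\Psi(p)\le\lim\Psi(z^t)$. Applying (6) along a subsequence converging to $p$ gives the reverse inequality. By [3, Theorem 2.9], a sequence satisfying (5) has finite length and converges to a critical point if a subsequence converges, together with its function values, to a point where the KŁ property holds. This proves (a).

Now let $p\in U\cap\operatorname{dom}\Psi$ be arbitrary, put $r=\|z^t-p\|$, and suppose that $\Psi(z^u)\ge\Psi(p)$. Adding (6) to the descent inequalities for the steps $t+1,\dots,u-1$ gives $\sum_{s=t}^{u-1}d_s^2\le6\kappa^2r^2$. Hence

$$\max_{t\le s<u}d_s\le3\kappa r,\qquad\|z^{t+1}-p\|\le4\kappa r,\qquad\Psi(z^{t+1})\le\Psi(p)+3a\kappa^2r^2.\tag{7}$$

Choose $\delta$ with $4\kappa\delta\le\delta_0$ and $3a\kappa^2\delta^2\le h$. For $r\le\delta$, Theorem 2(ii) applied to $z^{t+1},\dots,z^u$ gives

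$$\sum_{s=t}^{u-1}d_s\le3\kappa r+4\kappa K_0r .$$

Since $\kappa\ge2$, this proves (4) with both stated forms of $K$. Taking $p=z^*$ and letting $u\to\infty$ gives (2).

Finally, (7) with $p=z^*$ gives $\sup_{s\ge t}d_s\le3\kappa\|z^t-z^*\|$ for every $t$. Thus (c) follows from Theorem 2(iii). ∎

**Corollary 1 (linear stability).** *Let $\Psi\in\mathcal F$, and let $p\in U\cap\operatorname{dom}\Psi$ minimize $\Psi$ on $U$. Every admissible run with $\|z^0-p\|\le\delta$ satisfies, for all $\varepsilon>0$,*

$$\ell_0\le K\|z^0-p\|,\qquad\#\{t\ge1:|\partial\Psi|(z^t)\ge\varepsilon\}\le\frac{bK\|z^0-p\|}{\varepsilon}.$$

*If $p$ only minimizes $\Psi$ on $B(p,\varepsilon_0)$, decrease $\delta$ so that $(K+1)\delta\le\varepsilon_0/2$. The same bounds then hold unless the run takes a step longer than $\varepsilon_0/2$ to a value below $\Psi(p)$.*

*Proof.* If $\Psi(z^u)\ge\Psi(p)$ for all $u$, apply (4) and (5). Otherwise we are in the second case. Take the first $u$ with $\Psi(z^u)<\Psi(p)$. Then $z^u\notin B(p,\varepsilon_0)$, while (4) gives $z^{u-1}\in B(p,\varepsilon_0/2)$. ∎

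### 3.4 Implementable Criterion

Inequality (3) need not be tested separately in the following situations. We omit the indices $i,t$ and write $x,x^+$ for the old and new block.

**Proposition 1.** *Inequality (3) holds in each of these cases.*

1. *The point $x^+$ minimizes $\psi(y)+\frac\eta2\|y-x\|^2-\langle e,y\rangle$, and $\rho=\eta$.*
2. *The function $\psi+\frac\rho2\|\cdot\|^2$ is convex, and $e\in\partial\psi(x^+)+\eta\Delta$.*
3. *For some vector $v$, the point $x^+$ minimizes $f_i(y)+\frac12\|y-v\|^2$, and $e=v-x^++\nabla_iH(z^{t,i})+\eta\Delta$. Here $\rho=1+\mu$, where $\mu\in[0,M]$ makes $H+\frac\mu2\|\cdot\|^2$ convex in block $i$ on $U$.*

Case 3 covers the proximal correction in [1, Section 3.4], applied after any inner solver. The error computed there is $-e$. The proof is in Appendix A.

## 4. Applications and Examples

### 4.1 Dictionary Learning with the $\ell_0$ Penalty

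The model used in [1] is

$$\tfrac12\|I-DW^\top\|^2+\lambda\|W\|_0,$$

with unit columns in $D$ and an optional bound on the entries of $W$. For fixed matrix sizes, all instances form one semialgebraic family. Thus Theorem 1(d) and Corollary 1 hold with $K=\kappa^c$, where $c$ depends only on those sizes. The coupling is convex in each block, so the corrected steps of Proposition 1(3) are admissible when $C_i+\frac12+a\le\eta_i^t\le\bar\eta$.

### 4.2 Sharpness

In these examples $m=1$ and $H=0$, and we identify $\mathbb R^2$ with $\mathbb C$.

**Example 1 (KŁ is not enough).** Let $f(z)=|z|^4$ on the spiral $\{\theta^{-2}e^{\mathrm i\theta}:\theta\ge1\}\cup\{0\}$, and $f=+\infty$ elsewhere. Along the spiral, $f$ has derivative $-8\theta^{-9}$ and the speed is at most $\sqrt5\,\theta^{-2}$. Hence $|\partial f|\ge\theta^{-7}=f^{7/8}$. So $f$ is a KŁ function whose only critical point is $0$.

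Take exact proximal steps with $\eta=1$, starting at $\theta_0\ge2$. Then $d_t\le\sqrt2\,\theta_t^{-4}<|z^t|$, so the run never reaches $0$. It converges to $0$ by Theorem 1(a). Comparing moduli gives $0\le\theta_{t+1}-\theta_t=O(1/\theta_t)$. For large $t$, therefore,

$$d_t\ge\theta_t^{-2}\sin(\theta_{t+1}-\theta_t)\ge\tfrac12(\theta_t^{-1}-\theta_{t+1}^{-1}).$$

Thus $\ell_t\ge\frac12|z^t|^{1/2}$, and (2) fails for every $K$.

**Example 2 (the ratio need not tend to one).** Let $f=|z|^2/2$, $\rho=0$, $0<C<\eta$, and $e=\mathrm iC\Delta$. With $\zeta=\eta-\mathrm iC$, the run is $z^{t+1}=\zeta z^t/(1+\zeta)$. For $z^0\ne0$ its direction does not converge, and

$$\ell_t/|z^t|=(|1+\zeta|-|\zeta|)^{-1}>1 .$$

**Example 3 (exceptional scales occur).** For $0<\varepsilon<1/6$, consider the polygonal path through $(0,0),(1,0),(1,\varepsilon),(0,\varepsilon)$. Let $f_\varepsilon$ be $\varepsilon^3$ times the remaining arc length on this path, and $+\infty$ elsewhere. This is a semialgebraic family.

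Exact steps with $\eta=1$ from the origin converge to the only critical point $(0,\varepsilon)$. They have length at most $\sqrt{6\varepsilon^3}<\varepsilon$, so the run visits the short side. Hence $\ell_0\ge2$, whereas $\|z^0-z^*\|=\varepsilon$ and $\kappa=4$. The exceptions in (c) cannot be removed, and $\delta$ in (b) cannot be uniform over the family.

**Example 4 (polynomial boundedness is necessary in (d)).** An o-minimal structure that is not polynomially bounded defines the exponential function [16]. It therefore defines

$$f(re^{\mathrm i\theta})=r^{5+\cos\theta},\qquad f(0)=0 .$$

This function is $C^2$, with zero gradient and Hessian at its minimizer $0$. Fix $\phi\in(0,\pi/2)$ and set $\eta=1$, $C=\sin\phi$, $\rho=1-\sin\phi$ and $\zeta=e^{-\mathrm i\phi}\cos\phi$. Let $U$ be a small disc about $0$ on which $\|\nabla^2f\|\le\rho$.

For small $z^t$, the equation $z^{t+1}=z^t-\nabla f(z^{t+1})/\zeta$ has a solution in $B(z^t,|z^t|/2)$ by contraction. Its residual is $(1-\zeta)\Delta$, and $|1-\zeta|=C$. Descent keeps all iterates small when $z^0$ is small. We obtain an admissible run with $\kappa=4/(1-\sin\phi)$.

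The gradient is

$$\nabla f=\frac fr\,\big(5+\cos\theta+\mathrm i\,|\log r|\sin\theta\big)e^{\mathrm i\theta}\qquad(0<r<1).$$

As $r\to0$ in the sector $\pi/4\le\theta\le3\pi/4$, we have uniformly $|\Delta|/r\to0$ and $e^{-\mathrm i\theta}\Delta/|\Delta|\to\sin\phi-\mathrm i\cos\phi$. A run from $\theta=2\pi/3$ thus moves outward, with steps bounded away from zero, until it crosses $\theta=\pi/3$. As $|z^0|\to0$, the factor by which its modulus has then grown tends to $\exp(\frac\pi3\tan\phi)$. Since $\tan\phi\ge\sin\phi\sqrt{\kappa/8}$, estimate (4) at $p=0$ requires $K\ge e^{\sqrt\kappa/3}$ for large $\kappa$.

## 5. Conclusions

For definable NNPs, the remaining length of an IPAD run is eventually comparable to its distance from the limit, and minimizers are stable with a linear modulus. The comparison constant depends only on the definable family and on $\kappa$. The proof does not give an explicit value of $c$ or of the radius $\delta$. Explicit bounds on $c$ in terms of degree and dimension remain to be found.

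## Appendix A: Proofs of Proposition 1 and Lemma 1

**Proof of Proposition 1.** In case 1, compare the tilted objective at $y$ and at $x^+$, and expand $\|y-x\|^2=\|y-x^++\Delta\|^2$. Case 2 is the subgradient inequality for the stated convex function. In case 3, minimality gives

$$f_i(y)\ge f_i(x^+)+\langle v-x^+,y-x^+\rangle-\tfrac12\|y-x^+\|^2.$$

Add the gradient inequality for $H+\frac\mu2\|\cdot\|^2$ in block $i$. ∎

**Proof of Lemma 1.** Fix $t$ and omit it from $w_i,\Delta_i,\rho_i$. Assumption 1 gives

$$\langle w_i,\Delta_i\rangle+\frac{\rho_i}2\|\Delta_i\|^2\le-a\|\Delta_i\|^2,\qquad\|w_i\|\le2\bar\eta\|\Delta_i\|,\qquad\rho_i\le2\bar\eta.\tag{8}$$

Taking $y=x_i^t$ in (3) and summing over $i$ proves the first inequality in (5).

By (3), $w_i-\nabla_iH(z^{t,i})$ is a Fréchet subgradient of $f_i$ at $x_i^{t+1}$. Hence

$$\big(w_i-\nabla_iH(z^{t,i})+\nabla_iH(z^{t+1})\big)_{i=1}^m\in\partial\Psi(z^{t+1}).$$

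This vector has norm at most $bd_t$, which proves the second inequality.

For (6), put $h_i=p_i-x_i^t$ and $r=\|p-z^t\|$. Take $y=p_i$ in (3) and use (8):

$$f_i(x_i^{t+1})+H(z^{t,i})\le\psi_i^t(p_i)-a\|\Delta_i\|^2+4\bar\eta\|\Delta_i\|\|h_i\|+\bar\eta\|h_i\|^2.$$

The Lipschitz bound on $\nabla H$ gives

$$\psi_i^t(p_i)\le f_i(p_i)+H(z^{t,i-1})+\langle\nabla_iH(z^t),h_i\rangle+Md_t\|h_i\|+\frac M2\|h_i\|^2.$$

Sum over $i$, and use $H(z^t)+\langle\nabla H(z^t),p-z^t\rangle\le H(p)+Mr^2/2$. The result is

$$\Psi(z^{t+1})\le\Psi(p)-ad_t^2+2bd_tr+br^2.$$

Now $2bd_tr\le\frac a2d_t^2+2a\kappa^2r^2$ and $b\le a\kappa^2$, which proves (6). ∎

## Appendix B: Proof of Theorem 2

We use three published facts.

**(F1) Choice and uniform monotonicity** [14]. A definable family of nonempty sets has a definable selection. For a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals on which the function is $C^1$ and monotone. The splitting is definable in the parameters. Constant functions count as monotone.

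**(F2) Stratification** [15, Corollary 9]. If $F$ is lsc and definable, its domain is a finite union of definable $C^1$ manifolds on which $F$ is $C^1$ and the gradient along the manifold has norm at most $|\partial F|$. Moreover, only finitely many real numbers are limits of $F(y^j)$ along bounded sequences with $|\partial F|(y^j)\to0$.

**(F3) Preparation** [17]. Suppose the structure is polynomially bounded, and consider a definable family of positive functions $g$ of one variable. Each domain splits, definably in the parameters, into a uniformly bounded number of points and open intervals. On each interval,

$$A_0|y-y_0|^\lambda\le g(y)\le2A_0|y-y_0|^\lambda,$$

where $A_0>0$, the point $y_0$ lies outside the interval, and $\lambda$ belongs to a finite set depending only on the family.

Write $v_t=F(z^t)$. By (5), $v_t>v_u$ whenever $t<u$ and $z^t\ne z^u$. For $I=[\alpha,\beta]$ and a function $T$, write $T(I)=T(\beta)-T(\alpha)$. The positive integers $N,N_1,N_2$ below depend only on $\mathcal F$.

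### B.1 Length inside one ball

**Lemma 2.** *There are sets $E_r\subset\mathbb R$ with at most $N$ elements and continuous nondecreasing functions $T_r:\mathbb R\to[0,Nr]$, both definable jointly in $(\xi,p,r)$, with the following property. If $z^t,\dots,z^u\in B(p,r)$ and $[v_u,v_t]\cap E_r=\emptyset$, then*

$$\sum_{s=t}^{u-1}d_s\le2d_t+4\kappa\,T_r([v_u,v_t]).\tag{9}$$

*On each component of $\mathbb R\setminus E_r$, the function $T_r$ is either constant or $C^1$ with positive derivative.*

*Proof.* Define

$$\sigma_r(v)=\inf\{|\partial F|(z):z\in B(p,r),\ F(z)=v\}\in[0,\infty].$$

This is definable in all its parameters, and by (F2) it has finitely many zeros. Where $0<\sigma_r(v)<\infty$, choose definably $\gamma_r(v)\in B(p,r)$ with

$$F(\gamma_r(v))=v,\qquad|\partial F|(\gamma_r(v))\le2\sigma_r(v).$$

By (F1), there is a definable set $E_r$ of uniformly bounded size such that each component of its complement is of one of two kinds. On the first kind, $\sigma_r=\infty$. On the second kind, which we call *regular*, $\sigma_r$ is finite and positive, and $\sigma_r$ and all coordinates of $\gamma_r$ are $C^1$ and monotone.

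Outside a finite set of values $v$, the curve $\gamma_r$ stays locally in one manifold of (F2). Differentiating $F(\gamma_r(v))=v$ there gives

$$1\le2\sigma_r(v)\|\gamma_r'(v)\|.\tag{10}$$

By continuity, (10) holds throughout each regular component.

Let $T_r(v)$ be the integral of $\|\gamma_r'\|_1$ over the regular part of $(-\infty,v]$. Each coordinate of $\gamma_r$ is monotone on each regular component. Thus $T_r$ is a sum of boundedly many absolute differences of values or one-sided limits of these coordinates. In particular it is definable, and $T_r\le2nr(|E_r|+1)$. The last assertion of the lemma follows from (10).

To prove (9), let $t<s<u$ and put $\tau_s=T_r([v_{s+1},v_s])$. We have $\sigma_r(v_s)\le bd_{s-1}$ and $\sigma_r(v_{s+1})\le bd_s$, so $[v_{s+1},v_s]$ lies in a regular component. Monotonicity of $\sigma_r$ and (10) give

$$ad_s^2\le v_s-v_{s+1}\le2b\max\{d_{s-1},d_s\}\,\tau_s .$$

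If $d_s\ge d_{s-1}$, then $d_s\le2\kappa\tau_s$. Otherwise $d_s\le\sqrt{2\kappa\tau_sd_{s-1}}\le\kappa\tau_s+d_{s-1}/2$. In both cases $d_s\le2\kappa\tau_s+d_{s-1}/2$. Summing over $s$ proves (9). ∎

**Proof of (i).** It suffices to consider a finite sequence in $B(p,r)$. For each point of $E_r$, the steps whose value interval $[v_{s+1},v_s]$ contains it are consecutive, and at most two of them are nonzero. Removing these steps leaves at most $N+1$ stretches to which (9) applies. Every step is at most $2r$. The total length is therefore at most

$$4Nr+4(N+1)r+4\kappa Nr\le Ar,\qquad A:=10N\kappa.\tag{11}$$

This proves (i). ∎

### B.2 Crossing many balls

Put $q=16\kappa$. Call a compact interval $I$ *heavy at radius $r$* if it meets $E_r$ or if $T_r(I)\ge r/q$.

**Lemma 3.** *Let $R>0$ and let $k\ge0$ be an integer. Suppose that $t<u$, $\|z^t-p\|\le R$, $d_s\le R$ for $t\le s<u$, and $\|z^u-p\|>2^{k+4}R$. Then $[v_u,v_t]$ contains intervals $I_0,\dots,I_k$ such that $I_i$ is heavy at radius $r_i=2^{i+4}R$ and $I_{i+1}$ lies strictly below $I_i$.*

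*Proof.* For $0\le i\le k+1$, let $t_i$ be the first index after $t$ at which the distance to $p$ exceeds $r_i/2$. Then $\|z^{t_i}-p\|\le r_i/2+R$, so $t_i<t_{i+1}\le u$ for $i\le k$.

The points with indices $t_i,\dots,t_{i+1}-1$ lie in $B(p,r_i)$, and the last is at distance more than $r_i-R$ from $p$. This stretch has length greater than

$$r_i/2-2R\ge3r_i/8 .$$

Let $I_i=[v_{t_{i+1}-1},v_{t_i}]$. If $I_i$ were not heavy, (9) would bound the same length by $2R+4\kappa r_i/q\le3r_i/8$. So $I_i$ is heavy. The step between two successive stretches is nonzero, which gives the strict ordering. ∎

We now represent heavy intervals by finitely many functions of $r$. For $y>0$, let

$$\nu(r,y)=\min\{v:T_r(v)=yr\},$$

with the value $0$ if this set is empty. When it is nonempty the minimum exists, since $T_r$ is continuous and tends to $0$ at $-\infty$. The *markers* $\nu_1,\dots,\nu_k$ are:

- the $N$ functions listing $E_r$ in increasing order, padded with zeros;
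- the functions $r\mapsto\nu(r,j/q)$ for integers $1\le j\le Nq$.

Their number satisfies $k\le17N\kappa$. They have two properties.

First, *an interval heavy at radius $r$ contains some $\nu_j(r)$.* This is clear if it meets $E_r$. If $T_r([\alpha,\beta])\ge r/q$, then $(T_r(\alpha),T_r(\beta)]$ contains $jr/q$ for some integer $1\le j\le Nq$. Hence $\nu(r,j/q)\in(\alpha,\beta]$.

Second, *each marker is monotone on each part of a partition of $(0,\infty)$ into at most $N_1$ intervals or points.* This follows from (F1), with $y$ treated as a parameter. In particular, $N_1$ does not depend on $\kappa$.

Set $\Lambda=2^{k+4}$, with $k$ the number of markers. Under the hypotheses of Lemma 3, two of its $k+1$ intervals use the same marker. Hence there are $j$ and radii $r,r'$ with

$$R\le r<r'\le\Lambda R,\qquad v_t\ge\nu_j(r)>\nu_j(r')\ge v_u.\tag{12}$$

**Proof of (ii) in an arbitrary structure.** Choose $\bar r>0$ so that every marker is monotone on $(0,\bar r]$. If a nonincreasing marker exceeds $F(p)$ at some radius in this interval, it stays bounded away from $F(p)$ at all smaller radii. We can therefore decrease $\bar r$ and choose $h>0$ so that each marker, on $(0,\bar r]$, is either nondecreasing or takes no value in $(F(p),F(p)+h]$.

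Take $\delta_0=\bar r/\Lambda$. The case $R=0$ is trivial. Otherwise, suppose one of $z^t,\dots,z^u$ lies outside $B(p,\Lambda R)$. Then (12) gives $r<r'\le\bar r$ with

$$F(p)+h\ge\nu_j(r)>\nu_j(r')\ge F(p).$$

This contradicts both alternatives. The stretch thus stays in $B(p,\Lambda R)$, and by (11) its length is at most $A\Lambda R\le e^{c_0\kappa}R$. ∎

**Proof of (iii).** By (i), every $\ell_t$ is finite. Put $G=2A\Lambda$, and call $t$ *bad* if

$$R_t:=\ell_t/G>\max\Big\{\|z^t-p\|,\ \sup_{s\ge t}d_s\Big\}.$$

For a bad $t$, the tail cannot stay in $B(p,\Lambda R_t)$, since (11) would then give $\ell_t\le\ell_t/2$. Choose $u>t$ with $\|z^u-p\|>\Lambda R_t$, and choose $j,r,r'$ as in (12) with $R=R_t$.

Let $\tilde t$ be another bad index with $\ell_{\tilde t}<\ell_t/G$, and denote its radii by $\tilde r,\tilde r'$. Since

$$\ell_u\ge\|z^u-p\|>R_t>\ell_{\tilde t}\ge\|z^{\tilde t}-p\|,$$

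we have $\tilde t>u$ and $v_{\tilde t}<v_u$. Also $\tilde r<\tilde r'\le\Lambda R_{\tilde t}<R_t\le r$. If both indices use the same marker $\nu_j$, then

$$\nu_j(\tilde r')<\nu_j(\tilde r)\le v_{\tilde t}<v_u<\nu_j(r).$$

So $\nu_j$ is not monotone on $[\tilde r,r]$, and $\tilde r,r$ lie in different parts of its partition.

It follows that a set of bad indices whose lengths pairwise differ by a factor greater than $G$ has at most $kN_1$ elements. Put $D=\lceil\log_2G\rceil+1$. If two of the integers $\lfloor\log_2\ell_t\rfloor$ are distinct and congruent modulo $D$, the corresponding lengths differ by a factor greater than $G$. Bad indices therefore produce at most $kN_1D$ distinct such integers. Since $k,D=O(\kappa)$ and $G=e^{O(\kappa)}$, with constants depending only on $\mathcal F$, this proves (iii). ∎

### B.3 The polynomial constant

It remains to prove (ii) with $K_0=\kappa^{c_0}$ in a polynomially bounded structure. We replace the $O(\kappa)$ markers by a bounded number of intervals.

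**Lemma 4.** *For $p\in\operatorname{dom}F$ there are bands*

$$J_j(r)=[\alpha_j(r),\alpha_j(r)+\omega_j(r)],\qquad1\le j\le N_2,$$

*definable jointly in $(\xi,p,q,r)$, with these properties. Each band equals $\{F(p)\}$ or avoids $F(p)$. Every interval heavy at radius $r$ meets some $J_j(r)$ in a nonempty set of length at least $q^{-N_2}\omega_j(r)$.*

*Proof.* The function $T_r/r$ maps the regular components diffeomorphically onto disjoint open subintervals of $[0,N]$. Let $V$ be its inverse there, and apply (F3) to $V'>0$. Cut also at $V^{-1}(F(p))$ if this point exists.

Take as one-point bands the elements of $E_r$, the point $F(p)$, and the images under $V$ of the cut points. Put $\varepsilon=1/(4q)$. For each resulting piece $(y_1,y_2)$ of length at least $4\varepsilon$, add the band

$$J=V([y_1+\varepsilon,y_2-\varepsilon]).$$

The number of bands is bounded independently of $q$. List them in increasing order, and pad the list with $\{F(p)\}$.

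On $[y_1+\varepsilon,y_2-\varepsilon]$, the quantity $|y-y_0|$ in (F3) varies by a factor of at most $1+4Nq$. Thus

$$\max V'\le2(1+4Nq)^{|\lambda|}\min V'$$

on this interval.

Let $I$ be heavy and meet no one-point band. Then its image under $T_r/r$ lies in one piece and has length at least $4\varepsilon$. The image overlaps the shortened piece in length at least $2\varepsilon$. Therefore

$$\frac{|I\cap J|}{|J|}\ge\frac{2\varepsilon\min V'}{N\max V'}\ge\frac1{4Nq\,(1+4Nq)^{|\lambda|}}\ge q^{-N_2}$$

for sufficiently large $N_2$, because $q\ge32$ and $\lambda$ ranges over a fixed finite set. ∎

Fix $F,p,q$. Say that an interval *uses* a band at radius $r$ if it meets the band as in Lemma 4. Choose $\bar r$ so that, on $(0,\bar r]$, all $\alpha_j$ and $\omega_j$ are monotone and each band stays below, at, or above $F(p)$.

After decreasing $\bar r$ and choosing $h>0$ small, no subinterval of $[F(p),F(p)+h]$ uses, at a radius at most $\bar r$, a band of any of the following kinds:

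- a band below $F(p)$;
- a band above $F(p)$ with nonincreasing $\alpha_j$, since it stays above $F(p)+h$;
- a band whose width does not tend to $0$ as $r\to0$, since then $q^{-N_2}\omega_j(r)>h$.

Each remaining band has nondecreasing $\alpha_j$, and $\omega_j(r)\to0$ as $r\to0$. Apply (F3) to $\omega_j$ where it is positive, with $q$ among the parameters. After decreasing $\bar r$ again, either $\omega_j=0$ on $(0,\bar r]$, or

$$A_0r^\lambda\le\omega_j(r)\le2A_0r^\lambda\quad\text{on }(0,\bar r],\qquad\lambda\ge\lambda_0.\tag{13}$$

Indeed, $\omega_j(r)\to0$ forces $y_0=0$ and $\lambda>0$ in (F3). The exponents belong to a finite set, so $\lambda_0>0$ depends only on $\mathcal F$.

Consider intervals $I_i\subset[F(p),F(p)+h]$ supplied by Lemma 3, with all radii at most $\bar r$. Suppose $I_i$ and $I_{i'}$ use the same band $j$, where $i<i'$. The interval $I_{i'}$ lies strictly below $I_i$, which meets $J_j(r_i)$. Since $\alpha_j$ is nondecreasing,

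$$\emptyset\ne I_{i'}\cap J_j(r_{i'})\subset[\alpha_j(r_i),\ \alpha_j(r_i)+\omega_j(r_i)).$$

Hence $\omega_j(r_i)>0$ and $q^{-N_2}\omega_j(r_{i'})\le\omega_j(r_i)$. By (13),

$$2^{\lambda_0(i'-i)}\le2q^{N_2}.$$

The total number of intervals is therefore at most

$$k'=\Big\lceil N_2\big(1+\lambda_0^{-1}\log_2(2q^{N_2})\big)\Big\rceil .$$

Set $\Lambda'=2^{k'+4}$ and $\delta_0=\bar r/\Lambda'$. Under the hypotheses of (ii) with $R>0$, leaving $B(p,\Lambda'R)$ would produce $k'+1$ such intervals by Lemma 3. So the stretch stays in this ball, and (11) bounds its length by $A\Lambda'R$. Since $k'=O(\log\kappa)$ and $\kappa\ge2$, we have $A\Lambda'\le\kappa^{c_0}$ for a constant $c_0$ depending only on $\mathcal F$. This completes the proof of Theorem 2. ∎
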